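\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{Minimax Conditional Coverage and Efficiency in\\ Online Conformal Prediction with One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaze \cite{vaze} bounded coverage violation and efficiency regret simultaneously when the oracle conformal threshold is a $\beta$-H\"older function on $[0,1]^d$ that drifts with path length $\cS_T$. That result has three limitations. First, its rate $T^{(5\beta+d)/(6\beta+d)}\cS_T^{2\beta/(6\beta+d)}$ is trivial once $\cS_T\ge\sqrt T$. Second, the algorithm is tuned with $\beta$ and $\cS_T$. Third, it requires independent rounds and two-sided density bounds for both covariates and scores.

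We show that for every $\beta>0$ the minimax rate of both quantities is
\[
T^{\frac{\beta+d}{2\beta+d}}+T^{\frac{2\beta+d}{3\beta+d}}\,\cS_T^{\frac{\beta}{3\beta+d}},
\]
with no logarithmic factor. It is attained by a deterministic algorithm that learns only whether each prediction set covered the response, is told neither the smoothness nor the drift, and runs in polynomial time for fixed dimension and polynomial degree. Covariates may be adversarial and rounds may be dependent. Coverage needs no lower bound on the score density, and efficiency needs no upper bound. The matching lower bound holds even with full-score feedback and known parameters.

The main tool is an oracle inequality for absolute conditional coverage error that makes no distributional assumption. Its leading constant is $2$, which is optimal. Without covariates, it also removes the logarithmic loss from the best known drift-adaptive coverage guarantee.
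\end{abstract}

\section{Introduction}

Conformal prediction \cite{vgs} turns a conformity score $s(x,y)$ and a threshold $q$ into the prediction set $\{y:s(x,y)\le q\}$. A good threshold does two things. The set should contain the response with probability $1-\alpha$ (\emph{coverage}), and it should be no larger than this requires (\emph{efficiency}). The threshold that does both is the conditional $(1-\alpha)$-quantile of the score. In a data stream this quantile varies with the covariate and with time. This paper determines how well it can be tracked.

\subsection{Online Conformal Prediction}

Adaptive conformal inference (ACI) of Gibbs and Cand\`es \cite{aci} controls the signed average of the coverage errors on any sequence. Later work adds pinball-loss regret on every time interval \cite{bhatnagar}, coverage within groups \cite{bastani}, and localization in the covariate space \cite{lai}.

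Signed errors can cancel, and two recent papers study criteria that do not allow this. Liang, Ren and Chen \cite{lrc} sum the absolute errors of the coverage probability given the past. For independent data and pretrained scores they adapt to unknown drift at the minimax rate, up to a logarithmic factor. Their criterion averages over the current covariate, and their algorithm observes the scores. Vaze \cite{vaze} bounds coverage violation together with efficiency regret in three models: adversarial scalar scores (Model~I), stochastic scalar scores (Model~II) and covariate-dependent scores (Model~III). His main result for Model~III is that, for $\beta\le1$, running ACI separately in each cell of a partition (HP-ACI) makes both quantities
\begin{equation}\label{eq:old}
O\Big(T^{\frac{5\beta+d}{6\beta+d}}\,\cS_T^{\frac{2\beta}{6\beta+d}}\Big).
\end{equation}
We know of no better bound for this model, and \eqref{eq:old} is the result we improve. Model~I amounts to tracking a moving number by comparisons, for which see also \cite{moving}; we do not revisit it.

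\subsection{Remaining Limitations}

\paragraph{The rate.} The bound \eqref{eq:old} is sublinear only if $\cS_T=o(\sqrt T)$, and it comes with no lower bound.

\paragraph{Adaptation.} HP-ACI chooses its cells using $\beta$ and $\cS_T$. The usual remedy is to aggregate several tunings under the pinball loss. Converting pinball regret into coverage error is lossy, however. In Model~II it raises the exponent of $T$ obtained in \cite{vaze} from $2/3$ to $5/6$.

\paragraph{Assumptions.} The proof of \eqref{eq:old} uses independent rounds, a covariate density bounded above and below, a score density bounded above and below on the whole action space, and H\"older continuity in $x$ of the entire conditional distribution function.

\subsection{Problem Formulation and Results}\label{sec:form}

Write $\tau=1-\alpha$ and normalize the action space to $A=[0,1]$. In round $t\le T$ the learner sees $X_t$, chooses $q_t\in A$, and receives the bit $z_t=\mathbf 1(r_t\le q_t)$, where $r_t$ is the score of the true response. Let $(\cH_t)$ be a filtration such that $\cH_t$ contains $X_t$, $q_t$ and all earlier rounds. Put
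\[
F_t(q)=\Prob(r_t\le q\mid\cH_t),\qquad G_t(q)=F_t(q)-\tau,\qquad q_t^*=\inf\{q:F_t(q)\ge\tau\}.
\]
These objects may depend on the past in any way. In particular, the score function may be retrained online. Let $\Lambda_t(q)$ be the size of the round-$t$ set with threshold $q$. As in \cite{vaze}, it is $L_\Lambda$-Lipschitz and need not be convex. For an interval $I$ of rounds, the \textbf{coverage violation} and the \textbf{dynamic regret} are
\[
Q(I)=\sum_{t\in I}|G_t(q_t)|,\qquad R(I)=\sum_{t\in I}|\Lambda_t(q_t)-\Lambda_t(q_t^*)|.
\]
We write $Q(T)$ and $R(T)$ when $I=[1,T]$. The Model~III violation in \cite{vaze} counts only under-coverage, so it is at most $\E Q(T)$.

\paragraph{Arbitrary conformity scores.}
Given a finite set $\mathcal E$ of threshold rules with violations $Q_e(T)$, we combine them so that, with high probability,
\[
Q(T)\le 2\min_{e\in\mathcal E}Q_e(T)+O\big(\sqrt{T\log|\mathcal E|}\big)
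\]
for every data-generating process (Theorem~\ref{thm:oracle}). The constant $2$ cannot be lowered (Proposition~\ref{prop:two}).

\paragraph{Model II: nonstationary stochastic conformity scores.}
For independent, observed scores whose distribution functions have total variation over time $V_T$, we obtain $\E Q(T)\le24\max\{\sqrt T,\,T^{2/3}V_T^{1/3}\}$ without knowing $V_T$ (Theorem~\ref{thm:scalar}).

\paragraph{Model III: nonstationary covariate-dependent conformity scores.}
Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that the minimax rate of $Q(T)$ and of $R(T)$ is $\Psi(T,\cS_T)$, where
\begin{equation}\label{eq:Psi}
\Psi(n,S)=n^{\frac{\beta+d}{2\beta+d}}+n^{\frac{2\beta+d}{3\beta+d}}\,S^{\frac{\beta}{3\beta+d}}.
\end{equation}
The same algorithm is also minimax for abrupt changes. It compares with HP-ACI as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
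 & HP-ACI \cite{vaze} & Theorem~\ref{thm:main}\\
\midrule
Rate for $\beta=d=1$, $\cS_T\ge1$ & $T^{6/7}\cS_T^{2/7}$ & $T^{3/4}\cS_T^{1/4}$ (optimal)\\
Sublinear when & $\cS_T=o(\sqrt T)$ & $\cS_T=o(T)$\\
Smoothness and drift & known, $\beta\le1$ & unknown, $\beta>1$ allowed\\
Covariates & independent, two-sided density bounds & arbitrary\\
Score density & two-sided bounds & upper for $Q$, lower for $R$\\
Smooth in $x$ & quantile and whole CDF & quantile only\\
Guarantee & in expectation, on $[1,T]$ & high probability, all intervals\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Relation to noisy binary search and online learning.}
The components of our algorithm have a long history. Querying a weighted median and reweighting the two sides is the standard method of noisy binary search \cite{horstein,bz,kk}, which Nowak \cite{nowak} extended to hypothesis classes. The closest algorithms to ours are the mass-preserving density updates of Paes Leme, Podimata and Schneider \cite{pps}, who search for a fixed linear function under corruptions. Predicting so that a pool of bettors cannot gain is defensive forecasting \cite{vts,perdomo}, and Vovk \cite{leading} used it to keep a forecaster close to every good benchmark strategy. Product updates with expert-specific step sizes are from \cite{gsv}, and recycling weight to the prior is fixed share \cite{hw}. Our prior on functions is a multiscale form of the Kolmogorov--Tikhomirov code \cite{kt}. Related constructions give static regret bounds in online nonparametric regression \cite{gg,lgw}. For $\beta=1$, the exponents in \eqref{eq:Psi} also occur in nonstationary contextual bandits \cite{suk}.

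Our contribution starts from the observation that the median update controls \emph{absolute conditional coverage error} directly, using only that $F_t$ is monotone. No surrogate loss is involved, so nothing is lost in a conversion.

\paragraph{Notation and conventions.}
We take $T\ge2$, $d\ge1$ and $\X=[0,1]^d$. An interval of rounds is written $I=[a,b]$ and has $n=b-a+1$ elements. For a confidence parameter $\delta\in(0,1)$, let $\lambda_a=\log(2a/\delta)$. Finally, $g_t=z_t-\tau$, so that $|g_t|\le1$ and $\E[g_t\mid\cH_t]=G_t(q_t)$.

\section{Arbitrary Scores: An Oracle Inequality}\label{sec:oracle}

Let $\mathcal E$ be a finite set of experts. Expert $e$ has prior probability $\pi_e>0$ and step size $\eta_e\in(0,\frac12]$. In round $t$ it proposes an $\cH_t$-measurable threshold $v_{t,e}\in A$. This section assumes nothing about the scores.

\subsection{Algorithm: Median Betting}

\paragraph{Basic idea.} An expert whose threshold is below $q_t$ bets that $q_t$ over-covers, and one above $q_t$ bets that it under-covers. The learner picks the threshold at which the stakes balance, so total wealth stays constant. An expert near the true quantile gains in proportion to $|G_t(q_t)|$ on average, and it cannot gain more than the total.

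\paragraph{Initialization.} Set $w_{1,e}=\pi_e$. Define $\gamma_{t,e}$ by $1-\gamma_{t,e}=(1-\eta_e^2)(1-(t+1)^{-2})$.

\paragraph{Update.} In round $t$, the \emph{stake} of expert $e$ is $\eta_ew_{t,e}$.
\begin{enumerate}[label=(\arabic*)]
\item Play the smallest $q_t$ such that the experts with $v_{t,e}\le q_t$ hold at least half of the total stake.
\item Let $\nu_<,\nu_=,\nu_>$ be the stakes of the experts below, at and above $q_t$. Set $\sigma_{t,e}=1$ if $v_{t,e}<q_t$, $\sigma_{t,e}=-1$ if $v_{t,e}>q_t$, and $\sigma_{t,e}=(\nu_>-\nu_<)/\nu_=$ if $v_{t,e}=q_t$.
\item Observe $z_t$ and set
\[
\tilde w_{t,e}=w_{t,e}(1+\eta_eg_t\sigma_{t,e}),\qquad
\rho_{t+1}=\sum_{e}\gamma_{t,e}\tilde w_{t,e},\qquad
w_{t+1,e}=(1-\gamma_{t,e})\tilde w_{t,e}+\rho_{t+1}\pi_e.
\]
\end{enumerate}
By the choice of $q_t$, we have $\nu_=>0$, and neither $\nu_<$ nor $\nu_>$ exceeds half of the total stake. Hence
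\begin{equation}\label{eq:balance}
|\sigma_{t,e}|\le1,\qquad \sum_e\eta_ew_{t,e}\sigma_{t,e}=0.
\end{equation}

\subsection{Upper Bound}

\begin{definition}
A \emph{path} on $I=[a,b]$ is a sequence $\be=(e_t)_{t\in I}$ of experts with a common step size $\eta$. Its cost and its penalty are
\[
\cC(\be)=\log\frac1{\pi_{e_a}}+\sum_{a<t\le b:\ e_t\ne e_{t-1}}\log\frac1{\eta^2\pi_{e_t}},
\qquad
\Gamma(\be)=4\eta n+\frac{2\cC(\be)+4\lambda_a}{\eta}.
\]
\end{definition}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
With probability at least $1-\delta$, Median Betting satisfies the following on all intervals $I$ simultaneously.
\begin{enumerate}[label=(\roman*)]
\item For every path $\be$ on $I$,
\[
Q(I)\le2\sum_{t\in I}|G_t(v_{t,e_t})|+\Gamma(\be).
\]
\item Let $\be^-,\be^+$ be any paths on $I$ whose proposals satisfy $v_t^-\le v_t^+$ and $G_t(v_t^-)\le0\le G_t(v_t^+)$ for all $t\in I$. Then
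\[
\sum_{t\in I}|G_t(q_t)|\,\mathbf 1\big(q_t\notin[v_t^-,v_t^+]\big)\le\max\{\Gamma(\be^-),\Gamma(\be^+)\}.
\]
\end{enumerate}
In addition, every nonrandom path $\be$ on $[1,T]$ satisfies
\begin{equation}\label{eq:mean}
\E Q(T)\le2\sum_{t=1}^T\E|G_t(v_{t,e_t})|+\frac73\eta T+\frac{\cC(\be)+\log2}{\eta}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Wealth.} The weights are positive, and \eqref{eq:balance} gives $\sum_e\tilde w_{t,e}=\sum_ew_{t,e}=1$ by induction. Since $\gamma_{t,e}\ge(t+1)^{-2}$, we have $w_{a,e}\ge\pi_e/a^2$ for every $a\ge1$.

Fix a path. The ratio $w_{t+1,e_{t+1}}/\tilde w_{t,e_t}$ is at least $(1-\eta^2)(1-(t+1)^{-2})$ if $e_{t+1}=e_t$. Otherwise it is at least $\gamma_{t,e_t}\pi_{e_{t+1}}\ge\eta^2\pi_{e_{t+1}}$. Because $\prod_{t\ge1}(1-(t+1)^{-2})=\frac12$,
\[
1\ge\tilde w_{b,e_b}\ge\frac{e^{-\cC(\be)}(1-\eta^2)^n}{2a^2}\prod_{t\in I}(1+\eta g_t\sigma_{t,e_t}).
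\]
Take logarithms, using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ and $\log(1-\eta^2)\ge-\frac43\eta^2$. On every data sequence,
\begin{equation}\label{eq:wealth}
\sum_{t\in I}g_t\sigma_{t,e_t}\le\frac73\eta n+\frac{\cC(\be)+\log(2a^2)}\eta .
\end{equation}

\textbf{Concentration.} Fix $a$. Let $\mathsf P_a$ be the law of the following Markov chain $(e_t)_{t\ge a}$, which does not depend on the data. It starts from $\pi$. From state $e$ it stays put with probability $1-\eta_e^2$, and otherwise it is redrawn from $\pi$. Define
\[
Z_b=\sum_{e_a,\dots,e_b}\mathsf P_a(e_a,\dots,e_b)\exp\sum_{t=a}^b\Big(\eta_{e_t}\big(G_t(q_t)-g_t\big)\sigma_{t,e_t}-\frac{\eta_{e_t}^2}8\Big).
\]
Given $\cH_t$, the variable $(G_t(q_t)-g_t)\sigma_{t,e}$ is centered and ranges over an interval of length at most $1$. By Hoeffding's lemma, $(Z_b)$ is a nonnegative supermartingale started at $1$. By the maximal inequality for such processes, $\Prob(\max_bZ_b\ge2a^2/\delta)\le\delta/(2a^2)$. These probabilities sum over $a$ to less than $\delta$.

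A path has $\mathsf P_a$-probability at least $e^{-\cC(\be)}(1-\eta^2)^n$. Outside the exceptional events, keeping only its term in $Z_b$ gives
\[
\sum_{t\in I}(G_t(q_t)-g_t)\sigma_{t,e_t}\le\Big(\frac18+\frac43\Big)\eta n+\frac{\cC(\be)+\log(2a^2/\delta)}\eta .
\]
Adding \eqref{eq:wealth}, we obtain for all intervals and all paths
\begin{equation}\label{eq:sign}
\sum_{t\in I}G_t(q_t)\,\sigma_{t,e_t}\le\Gamma(\be).
\end{equation}

\textbf{One expert.} We claim that
\begin{equation}\label{eq:point}
G_t(q_t)\sigma_{t,e}\ge|G_t(q_t)|-2|G_t(v_{t,e})|.
\end{equation}
If $|G_t(v_{t,e})|\ge|G_t(q_t)|$, this follows from $|\sigma_{t,e}|\le1$. Otherwise, monotonicity of $G_t$ forces $v_{t,e}<q_t$ when $G_t(q_t)>0$, and $v_{t,e}>q_t$ when $G_t(q_t)<0$. The left side is then $|G_t(q_t)|$, and the claim holds. Combining \eqref{eq:point} with \eqref{eq:sign} proves (i). Combining it with the expectation of \eqref{eq:wealth} proves \eqref{eq:mean}.

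\textbf{Two experts.} Put $\Sigma_t=\sigma_{t,e_t^-}+\sigma_{t,e_t^+}$. If $q_t>v_t^+$, then $\Sigma_t=2$ and $G_t(q_t)\ge0$. If $q_t<v_t^-$, then $\Sigma_t=-2$ and $G_t(q_t)\le0$. In both cases $G_t(q_t)\Sigma_t=2|G_t(q_t)|$.

For $q_t\in[v_t^-,v_t^+]$ the product is nonnegative. Indeed, $\Sigma_t=0$ in the interior. Both factors are nonnegative if $q_t=v_t^+>v_t^-$, and both are nonpositive if $q_t=v_t^-<v_t^+$. If $q_t=v_t^-=v_t^+$, then $G_t(q_t)=0$. Adding \eqref{eq:sign} for the two paths proves (ii).
\end{proof}

With a uniform prior and a common tuned step size, (i) gives $Q(T)\le2\min_eQ_e(T)+O(\sqrt{T\log(2|\mathcal E|/\delta)})$, where $Q_e(T)=\sum_t|G_t(v_{t,e})|$. As in improper density estimation \cite{bkm}, the factor $2$ is unavoidable.

\begin{proposition}\label{prop:two}
Let the experts be the constants $\frac13$ and $\frac23$, let $\zeta=\min\{\alpha,\tau\}$, and let $0\le c<2$. For every $T$ and every algorithm, even a randomized one that observes the scores, there are independent scores with continuous distribution functions such that
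\[
\E Q(T)\ge c\min_eQ_e(T)+(2-c)\zeta T/3 .
\]
\end{proposition}

\begin{proof}
Let $F_{y,y'}$ interpolate linearly the values $0,\tau+y,\tau+y',1$ at the points $0,\frac13,\frac23,1$, and put $G_{y,y'}=F_{y,y'}-\tau$. Draw $(y,y')$ independently in each round from one of two priors. Prior 1 gives $(-\zeta,-\zeta)$ probability $\frac13$ and $(0,\zeta)$ probability $\frac23$. Prior 2 gives $(\zeta,\zeta)$ probability $\frac13$ and $(-\zeta,0)$ probability $\frac23$.

Both priors have mean $(-\zeta/3,\zeta/3)$, and $F_{y,y'}$ is affine in $(y,y')$. So the scores have the same joint law under both, and hence so does $q_t$. Moreover $q_t$ is independent of the pair drawn in round $t$.

Let $D_i(q)$ be the mean of $|G_{y,y'}(q)|$ under prior $i$, and let $x\in[0,1]$. At $q=(1+x)/3$ we have $D_1=\zeta(1+2x)/3$ and $D_2=\zeta(3-2x)/3$. At $q=(2+x)/3$,
\[
D_1+D_2\ge\tfrac13(G_{\zeta,\zeta}-G_{-\zeta,-\zeta})+\tfrac23(G_{0,\zeta}+G_{-\zeta,0})=\tfrac43\big((1-x)\zeta+x\alpha\big).
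\]
The case $q=(1-x)/3$ is symmetric, with $\tau$ in place of $\alpha$. Thus $D_1+D_2\ge4\zeta/3$ on $A$, and under one of the priors $\E Q(T)\ge2\zeta T/3$. On the other hand $D_1(\frac13)=D_2(\frac23)=\zeta/3$, so $\E\min_eQ_e(T)\le\zeta T/3$ under both. Some realization of the pairs therefore satisfies the claim.
\end{proof}

\section{Model II: Stochastic Scalar Scores}

In this section there are no covariates. The scores are independent, lie in $[0,1]$, have nonrandom continuous distribution functions $F_t$, and are revealed after each round. Let $V_T=\sum_{t<T}\|F_{t+1}-F_t\|_\infty$.

\subsection{Algorithm: Median Betting over Windows}

There is one expert for each power of two $W\in[1,T]$. It proposes $0$ in round $1$, and afterwards the empirical $\tau$-quantile of the last $\min\{W,t-1\}$ scores. Up to initialization, these are the sliding-window rules of \cite{vaze}. We run Median Betting with $\pi_W\propto W$ and $\eta_W=1/(2\sqrt W)$.

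\subsection{Upper Bound}

\begin{theorem}\label{thm:scalar}
For every value of $V_T$, this algorithm satisfies $\E Q(T)\le24\max\{\sqrt T,\;T^{2/3}V_T^{1/3}\}$. If also $|G_t(q)|\ge\mu|q-q_t^*|$ for all $t$ and $q\in A$, then $R(T)\le L_\Lambda Q(T)/\mu$.
\end{theorem}

The proof is in Section~\ref{sec:pf-scalar}.

\begin{remark}
For unknown $V_T$, the bound in \cite{vaze} is $O(T^{5/6}(1+V_T)^{1/6})$ and needs two-sided density bounds. The bound in \cite{lrc} is optimal up to a logarithmic factor and, unlike ours, does not use the horizon. Theorem~\ref{thm:scalar} is optimal up to a constant; see the lower bounds in those papers, or Remark~\ref{rem:scalar-lower}.
\end{remark}

\section{Model III: Conditional Scores}

\subsection{Assumptions}

For $\beta>0$ put $\ell=\lceil\beta\rceil-1$. The class $\mathcal Q_\beta(L)$ consists of the $\ell$ times continuously differentiable functions $u:\X\to A$ such that $|D^\kappa u|\le L$ for $1\le|\kappa|\le\ell$, and
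\[
|D^\kappa u(x)-D^\kappa u(x')|\le L\|x-x'\|^{\beta-\ell}\qquad\text{for }|\kappa|=\ell .
\]
For $\beta\le1$ this is the class used in \cite{vaze}.

\begin{assumption}\label{ass}
Each of the following conditions, when invoked, holds almost surely for all $t$.
\begin{enumerate}[label=(B\arabic*)]
\item \textbf{Smooth quantile.} $F_t(0)\le\tau$, and $q_t^*=u_t^*(X_t)$ for some $u_t^*\in\mathcal Q_\beta(L)$, which may be random.
\item \textbf{Upper slope.} $|G_t(q)|\le M|q-q_t^*|$ for $q\in A$.
\item \textbf{Lower slope.} $|G_t(q)|\ge\mu|q-q_t^*|$ for $q\in A$.
\end{enumerate}
\end{assumption}

The Model~III assumptions of \cite{vaze} imply all three, with $M$ and $\mu$ the upper and lower bounds on the score density. A local density floor is enough for (B3). If the density is at least $f$ at the points of $A$ within distance $r\le1$ of $q_t^*$, then monotonicity gives $|G_t(q)|\ge f\min\{|q-q_t^*|,r\}$, so $\mu=fr$ works.

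\begin{definition}[Drift on an interval]
The path length on $I=[a,b]$ is $\cS_I=\sum_{t=a}^{b-1}\|u_{t+1}^*-u_t^*\|_\infty$, and $K_I$ is one plus the number of nonzero terms in this sum. We write $\cS_T,K_T$ when $I=[1,T]$. For a partition of $I$ into intervals $I_1,\dots,I_K$ with first rounds $a_1,\dots,a_K$, let $\omega_k=\max_{t\in I_k}\|u_t^*-u_{a_k}^*\|_\infty$. Minimizing over all $K$ and all such partitions, define
\[
\Phi(I)=\min\Big\{n\,(K/n)^{\frac\beta{2\beta+d}}+\sum_{k=1}^K|I_k|\,\omega_k\Big\}.
\]
\end{definition}

\subsection{Algorithm: Tree Median Betting (TMB)}

\paragraph{Basic idea.} The experts are piecewise polynomials on dyadic grids. Describing each piece separately to precision $\eps$ would cost order $\log(1/\eps)$ per cell and leave a logarithm in the rate. We instead describe each polynomial relative to the one on the parent cube. For a smooth function this costs a constant per cell on average.

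\paragraph{Experts.} The inputs are $\alpha$, $T$, $d$ and a degree $p\ge0$; the choice $p=0$ covers all $\beta\le1$. Let $m=\binom{p+d}{d}$ and $\cD=\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2T\rceil}\}$. A \emph{scale} is a triple $(\eta,\eps,h)\in\cD^3$. Write $h=2^{-J}$. The dyadic subcubes of $\X$ with sides $2^{-j}$, $0\le j\le J$, form a tree. (Boundary points are assigned so that the levels are nested partitions of $\X$.)

On a cube $B$ with side $2^{-j}$ and lowest corner $x_B$, write a polynomial of degree at most $p$ as
\[
P(x)=\sum_{|\kappa|\le p}c_\kappa\big(2^j(x-x_B)\big)^\kappa,\qquad \|P\|_B=\max_\kappa|c_\kappa|.
\]
Call $P$ a \emph{label} for $B$ if every $c_\kappa$ lies in $\eps\mathbb Z\cap[-1/\eps,1/\eps]$. An expert consists of a scale and a label $P_B$ for every cube of the tree. Its step size is $\eta$. Its \emph{raw prediction} at $x$ is $P_B(x)$ for the leaf $B$ containing $x$. Its proposal $v_{t,e}$ is the raw prediction at $X_t$, clipped to $A$.

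\paragraph{Prior.} Draw the scale with probability proportional to $\eta\eps h$. Then draw the labels from the root downwards. Given the label $P'$ of its parent ($P'=0$ at the root), each cube $B$ independently receives the label $P$ with probability proportional to
\begin{equation}\label{eq:kernel}
\big(1+\|P-P'\|_B/\eps\big)^{-(m+1)}.
\end{equation}
TMB is Median Betting with these experts and this prior. It is deterministic, and it observes only $X_t$ and $z_t$.

\subsection{Main Result}

\begin{theorem}[Optimal conditional tracking]\label{thm:main}
Assume (B1) for some $L>0$ and $0<\beta\le p+1$. There is a constant $C=C(\beta,L,d,p)$ such that TMB has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\delta\in(0,1)$, with probability at least $1-\delta$, all intervals $I=[a,b]$ satisfy
\begin{equation}\label{eq:main}
\sum_{t\in I}\min\big\{|G_t(q_t)|,\,|q_t-q_t^*|\big\}\le C\Big(\Phi(I)+\sqrt{n\log(2a/\delta)}\Big)=:U(I),
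\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi(I)\le\min\Big\{3\Psi(n,\cS_I),\ n^{\frac{\beta+d}{2\beta+d}}K_I^{\frac\beta{2\beta+d}}\Big\}.
\end{equation}
On this event, (B2) implies $Q(I)\le(1+M)U(I)$, and (B3) implies $R(I)\le L_\Lambda(1+1/\mu)U(I)$.

\item In particular, if $\cS_T\le S$ almost surely, then
\[
\E Q(T)\le C(1+M)\,\Psi(T,S)\ \text{ under (B2)},\qquad
\E R(T)\le CL_\Lambda(1+1/\mu)\,\Psi(T,S)\ \text{ under (B3)}.
\]

\item Suppose that (B2) holds, the $u_t^*$ are nonrandom, and each $X_t$ has a density bounded by $f_{\max}$. Then the path length can be measured in $L^1$: with $\bar\cS_T=\sum_{t<T}\int_\X|u_{t+1}^*-u_t^*|\,dx$,
\[
\E Q(T)\le C(1+M)(1+f_{\max})\,\Psi(T,\bar\cS_T).
\]
If (B3) holds too, then $R(T)\le L_\Lambda Q(T)/\mu$.

\item Each round can be carried out exactly in $T^{O(m)}$ arithmetic operations, for fixed $d$ and $p$.
\end{enumerate}
\end{theorem}

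The proof is in Section~\ref{sec:pf-main}. The algorithm uses none of $\beta,L,M,\mu,\cS_T,K_T,\delta$.

\begin{remark}[Size of the improvement]
For $S\ge1$, our average error per round is of order $(S/T)^{\beta/(3\beta+d)}$, while \eqref{eq:old} gives $(S^2/T)^{\beta/(6\beta+d)}$. The gain is a power of $T$ throughout $1\le S\le\sqrt T$. For larger $S$, the bound \eqref{eq:old} is trivial and ours remains optimal.
\end{remark}

\begin{remark}[Signed coverage without any model]
TMB also has an ACI-type guarantee when Assumption~\ref{ass} fails. For every sequence of scores in $(0,1]$ and every $I=[a,b]$,
\[
\Big|\sum_{t\in I}(z_t-\tau)\Big|\le C(d,p)\sqrt{n\log(2b)}.
\]
To see this, let $\eta$ be the least power of two that is at least $\sqrt{\log(2b)/n}$. The claim is trivial if $\eta>\frac12$, and otherwise $\eta\in\cD$. At the scale $(\eta,\frac12,\frac12)$, the experts with all labels $0$ and with all labels $1$ have prior probability at least $\eta/C(d,p)$. The first satisfies $g_t\sigma_{t,e}\ge g_t$, because either $\sigma_{t,e}=1$, or $q_t=0$ and $g_t<0$. Likewise the second satisfies $g_t\sigma_{t,e}\ge-g_t$. Now apply \eqref{eq:wealth} to each. The statistical price of enforcing long-run coverage constraints is studied in \cite{gui}.
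\end{remark}

\subsection{Minimax Lower Bound}

The lower bound holds in a much more benign setting than the upper bound. Call an instance \emph{regular} if the rounds are independent, $X_t$ is uniform on $\X$, the scores lie in $[0,1]$ with conditional densities in $[\frac23,\frac43]$, the conditional quantile functions $u_t^*\in\mathcal Q_\beta(L)$ are nonrandom, and
\[
|F_t(q\mid x)-F_t(q\mid x')|\le L\|x-x'\|^{\min\{\beta,1\}}.
\]
For $\beta\le1$, a regular instance meets all the distributional assumptions of Model~III in \cite{vaze}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\Lambda_t(q)=q$. There is $c=c(\alpha,\beta,L,d)>0$ such that the following holds for every algorithm, even one that is randomized, observes the scores and knows all parameters. For every $S\in[0,T]$, some regular instance with $\cS_T\le S$ has
\[
\min\{\E Q(T),\E R(T)\}\ge c\,\Psi(T,S).
\]
For every integer $K\in[1,T]$, some regular instance with $K_T\le K$ has
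\[
\min\{\E Q(T),\E R(T)\}\ge c\,T^{\frac{\beta+d}{2\beta+d}}K^{\frac\beta{2\beta+d}}.
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-lower}. Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that one-bit feedback, unknown parameters, dependence and adversarial covariates jointly cost only a constant factor.

\section{Conclusions}

We determined the minimax rate of conditional coverage violation and efficiency regret for a drifting H\"older quantile, and attained it adaptively from coverage indicators alone. The argument compares the learner with other thresholds only through their order, which is why it needs so little from the score distribution. Our results are theoretical. TMB uses the horizon, and although its running time is polynomial, it is far above the constant time per round of HP-ACI. We do not know whether the same guarantees can be had in polylogarithmic time per round.

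\section{Proof of Theorem~\ref{thm:scalar}}\label{sec:pf-scalar}

We bound the violation of each window, and then show that competing with that window costs no more than its own estimation error, up to a constant.

\subsection{Step 1: A Single Window}

Fix $t\ge2$ and put $k=\min\{W,t-1\}$. Let $\hat F$ be the empirical distribution function of the last $k$ scores, let $\bar F=\E\hat F$, and let $v=v_{t,W}=\inf\{q:\hat F(q)\ge\tau\}$. The function $\bar F$ is continuous.

For $0<x\le\alpha$, choose $q^+$ with $\bar F(q^+)=\tau+x$. If $\bar F(v)>\tau+x$, then $v>q^+$, and so $\hat F(q^+)<\tau$. For $0<x\le\tau$, choose $q^-$ with $\bar F(q^-)=\tau-x$. If $\bar F(v)<\tau-x$, then $v<q^-$, and so $\hat F(q^-)\ge\tau$. By Hoeffding's inequality each of these events has probability at most $e^{-2kx^2}$, and larger deviations are impossible. Integrating in $x$ gives $\E|\bar F(v)-\tau|\le\sqrt{\pi/(2k)}$.

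Next, $\|\bar F-F_t\|_\infty\le\sum_{i=t-k}^{t-1}\|F_{i+1}-F_i\|_\infty$, and each index $i$ occurs for at most $W$ values of $t$. Since $W\le T$,
\[
\sum_{t=1}^T\E|G_t(v_{t,W})|\le1+\sqrt{\frac\pi2}\Big(2\sqrt W+\frac T{\sqrt W}\Big)+WV_T\le\frac{5T}{\sqrt W}+WV_T .
\]

\subsection{Step 2: Aggregation and Balancing}

We have $\pi_W\ge W/(2T)$, and $\log(4y)\le\frac32y$ for $y\ge1$. Apply \eqref{eq:mean} to the path that stays at $W$:
\[
\E Q(T)\le\frac{10T}{\sqrt W}+2WV_T+\frac{7T}{6\sqrt W}+2\sqrt W\log\frac{4T}W\le\frac{15T}{\sqrt W}+2WV_T .
\]
Let $W$ be the largest power of two not exceeding $\min\{T,(T/V_T)^{2/3}\}$; this minimum is at least $1$ because $V_T\le T$. Then $T/\sqrt W\le\sqrt2\max\{\sqrt T,T^{2/3}V_T^{1/3}\}$ and $WV_T\le T^{2/3}V_T^{1/3}$. Since $15\sqrt2+2<24$, the coverage bound follows. The regret bound follows from $|\Lambda_t(q_t)-\Lambda_t(q_t^*)|\le L_\Lambda|q_t-q_t^*|\le L_\Lambda|G_t(q_t)|/\mu$. \hfill$\blacksquare$

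\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

We enclose the oracle between two cheap paths of experts. Inside this bracket the threshold error is small, and outside it Theorem~\ref{thm:oracle}(ii) bounds the coverage error. Throughout, $C,C_0,C_1$ depend only on $(\beta,L,d,p)$, and $C$ may change from line to line.

\subsection{Step 1: The Prior Cost of a Smooth Function}

\begin{lemma}\label{lem:code}
Let $f=u+c$ with $u\in\mathcal Q_\beta(L)$ and $c\in[-2,2]$. Let $\eps\le\eta\le\frac12$ be powers of two with $T^{-\beta/(2\beta+d)}\le\eps\le1/(L+4)$. Then some expert $e$ with step size $\eta$ has raw prediction within $C_0\eps$ of $f$ on all of $\X$, and
\[
\log\frac1{\eta^2\pi_e}\le C_1\eps^{-d/\beta}.
\]
\end{lemma}

\begin{proof}
Let $h=2^{-J}$ be the largest power of two with $h^\beta\le\eps$, so that
\begin{equation}\label{eq:J}
2^{-J\beta}\le\eps<2^\beta\,2^{-J\beta}.
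\end{equation}
Both $\eps$ and $\eps^{1/\beta}$ lie in $[1/T,1)$, because $2\beta+d\ge\max\{\beta,1\}$. Hence $(\eta,\eps,h)\in\cD^3$.

\emph{Labels.} For a cube $B$ of side $2^{-j}$, take the Taylor polynomial of $f$ of degree $\ell\le p$ at $x_B$. It is within $C2^{-j\beta}$ of $f$ on $B$. Its coefficients in the basis of $B$ are $2^{-j|\kappa|}D^\kappa f(x_B)/\kappa!$, which are at most $\max\{3,L\}$ in absolute value. Round them to the nearest point of $\eps\mathbb Z$ to obtain $P_B$. Then $\|P_B\|_B\le L+4\le1/\eps$, so $P_B$ is a label. By \eqref{eq:J},
\[
\sup_B|P_B-f|\le C2^{-j\beta}+m\eps\le C2^{-j\beta}.
\]
For $j=J$ this is at most $C_0\eps$, which is the first claim.

\emph{Cost of one label.} Let $P'$ be the label of the parent of $B$. The last display, applied to $B$ and to its parent, gives $\sup_B|P_B-P'|\le C2^{-j\beta}$. Rescale $B$ to the unit cube. All norms on the polynomials of degree at most $p$ are equivalent, so
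\[
\|P_B-P'\|_B\le C2^{-j\beta}\le C2^{(J-j)\beta}\eps .
\]
This also holds at the root, where $P'=0$ and $\|P_B\|_B\le L+4$. The normalizing constant of \eqref{eq:kernel} is at most
\[
\sup_{y\in\mathbb R^m}\sum_{k\in\mathbb Z^m}(1+\|k-y\|_\infty)^{-(m+1)}\le C .
\]
So the conditional probability of $P_B$ given $P'$ is at least $\exp(-C(1+J-j))$.

\emph{Total cost.} Level $j$ has $2^{jd}$ cubes, and
\[
\sum_{j=0}^J2^{jd}(1+J-j)\le4\cdot2^{Jd}\le4\cdot2^d\eps^{-d/\beta}.
\]
The scale has probability at least $\eta\eps h$, since the elements of $\cD$ sum to less than $1$. Finally, $\eta\ge\eps$ and \eqref{eq:J} give $\log(1/(\eta^3\eps h))\le C\log(1/\eps)\le C\eps^{-d/\beta}$. Adding the two contributions proves the second claim.
\end{proof}

\subsection{Step 2: Bracketing the Oracle}

Work on the event of Theorem~\ref{thm:oracle}. It covers all paths at once, so we may choose paths after seeing the data. Fix $I$ and a partition $I_1,\dots,I_K$. Put $\eps_K=(K/n)^{\beta/(2\beta+d)}$, and note that
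\begin{equation}\label{eq:epsK}
T^{-\beta/(2\beta+d)}\le\eps_K\le1,\qquad K\eps_K^{-d/\beta}=n\eps_K^2 .
\end{equation}
Let $\eps$ be the least power of two with $\eps\ge\eps_K$. Let $\eta$ be the least power of two with $\eta\ge\max\{\eps,\sqrt{\lambda_a/n}\}$. Then $n\eta\le4n\eps_K+2\sqrt{n\lambda_a}$. To prove \eqref{eq:main} it therefore suffices to show that
\begin{equation}\label{eq:goal}
\sum_{t\in I}\min\{|G_t(q_t)|,|q_t-q_t^*|\}\le Cn\eta+2\sum_k|I_k|\omega_k .
\end{equation}
The left side is at most $n$, so we may assume that $\eta\le1/(L+4+2C_0)$.

Define $f_k^\pm=u_{a_k}^*\pm(\omega_k+2C_0\eps)$. The shifts are at most $2$ in absolute value, so Lemma~\ref{lem:code} gives experts $e_k^\pm$ for these functions. Let $\be^\pm$ be the path that follows $e_k^\pm$ during $I_k$, and let $v_t^\pm$ be its proposals.

Let $t\in I_k$. Since $|q_t^*-u_{a_k}^*(X_t)|\le\omega_k$, the raw prediction of $e_k^-$ at $X_t$ is strictly below $q_t^*$, and that of $e_k^+$ is strictly above it. As $q_t^*\in A$, clipping gives
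\begin{equation}\label{eq:width}
v_t^-\le q_t^*\le v_t^+,\qquad v_t^+-v_t^-\le2\omega_k+6C_0\eps .
\end{equation}
Right-continuity of $F_t$ gives $G_t(v_t^+)\ge G_t(q_t^*)\ge0$. Either $v_t^-<q_t^*$ or $v_t^-=0$, and in both cases $G_t(v_t^-)\le0$, using (B1) in the second. So Theorem~\ref{thm:oracle}(ii) applies to $\be^\pm$.

\subsection{Step 3: Bounding $Q(I)$ and $R(I)$}

By Lemma~\ref{lem:code} and \eqref{eq:epsK},
\[
\cC(\be^\pm)\le C_1K\eps^{-d/\beta}\le C_1n\eps_K^2\le C_1n\eta^2 .
\]
Also $\lambda_a\le n\eta^2$. Hence $\Gamma(\be^\pm)\le(8+2C_1)n\eta$.

Split the sum in \eqref{eq:goal} according to whether $q_t\in[v_t^-,v_t^+]$. By Theorem~\ref{thm:oracle}(ii), the rounds outside the bracket contribute at most $(8+2C_1)n\eta$. By \eqref{eq:width}, each round of $I_k$ inside the bracket contributes at most $|q_t-q_t^*|\le2\omega_k+6C_0\eta$. This proves \eqref{eq:goal}. Minimizing over partitions gives \eqref{eq:main}.

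Under (B2), $|G_t(q_t)|$ is at most $1+M$ times the minimum in \eqref{eq:main}. Under (B3), $|q_t-q_t^*|$ is at most $1+1/\mu$ times that minimum. The bounds on $Q(I)$ and $R(I)$ follow.

\subsection{Step 4: Choosing the Partition}

Cutting $I$ wherever $u_t^*$ changes makes every $\omega_k$ zero, which gives the second bound in \eqref{eq:Phi}. For the first, let $S\in[0,n]$ and extend the notation $\eps_K$ to real $K\ge0$. Define
\begin{equation}\label{eq:K0}
K_0=n(S/n)^{\frac{2\beta+d}{3\beta+d}}\le n,\qquad\text{so that}\qquad K_0\eps_{K_0}=S,\qquad n\eps_1+n\eps_{K_0}=\Psi(n,S).
\end{equation}
Split $I$ into $K=\max\{1,\lceil K_0\rceil\}$ intervals of length at most $2n/K$. Since $K\le1+K_0$ and $K\mapsto\eps_K$ is subadditive, we have $\eps_K\le\eps_1+\eps_{K_0}$. Also $S/K\le\eps_{K_0}$. Therefore
\begin{equation}\label{eq:bal}
n\eps_K+\frac{2nS}K\le3\Psi(n,S).
\end{equation}
Taking $S=\cS_I$ and using $\sum_k\omega_k\le\cS_I$ completes the proof of (a).

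The algorithm does not depend on $\delta$. Integrating the tail bound \eqref{eq:main} for $I=[1,T]$, and using $\sqrt T\le\Psi(T,S)$, proves (b).

For (c), use the same partition with $I=[1,T]$ and $S=\bar\cS_T$. Choose $\eps$ as in Step~2 and put $\eta=\eps$. If $\eps>1/(L+4)$, the claim follows from $Q(T)\le T$ and \eqref{eq:bal}. Otherwise, Lemma~\ref{lem:code} applied to each $u_{a_k}^*$ gives a nonrandom path of cost at most $C_1T\eps^2$. For $t\in I_k$, condition (B2) gives
\[
\E|G_t(v_{t,e_t})|\le M\Big(C_0\eps+f_{\max}\int_\X|u_t^*-u_{a_k}^*|\,dx\Big).
\]
These integrals sum over $t$ to at most $2T\bar\cS_T/K$. Moreover $T\eps^2\ge1$ by \eqref{eq:epsK}. Hence \eqref{eq:mean} yields
\[
\E Q(T)\le C(1+M)T\eps+4Mf_{\max}T\bar\cS_T/K ,
\]
and \eqref{eq:bal} gives the coverage bound in (c). The regret bound is immediate from (B3).

\subsection{Step 5: Running Time}

Set $\rho_1=1$. Unrolling the update gives
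\[
w_{t,e}=\sum_{a=1}^t\rho_a\,\pi_e\prod_{i=a}^{t-1}(1-\gamma_{i,e})(1+\eta_eg_i\sigma_{i,e}).
\]
Fix $a$ and one of the $O(\log^3T)$ scales. Then $\eta_e$ and $\gamma_{i,e}$ do not depend on the labels. The prior is a product of factors, one for the root and one for each edge of the tree. Given the stored threshold and tie value of round $i$, the sign $\sigma_{i,e}$ depends only on the label of the leaf containing $X_i$. So the summand is an unnormalized Markov random field on the tree.

A subtree containing none of $X_a,\dots,X_t$ sums to one and can be dropped. This leaves $O(T\log T)$ cubes, each with at most $(8T^2+1)^m$ labels. Summing out labels one cube at a time (the sum-product algorithm) gives the marginal of the label at the leaf containing $X_t$ in $T^{O(m)}$ operations. Summing over $a$ gives the joint law of the scale and this label under $w_t$. That law determines $q_t$ and the tie value, and together with $z_t$ it determines $\rho_{t+1}$. This proves (d). \hfill$\blacksquare$

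\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

We use Assouad's method \cite{tsy}, with one hidden bit for each cell of $\X$ in each block of time.

\subsection{Step 1: Score Distributions}

For $\tau\le u\le\tau+\alpha\tau/4$ and $q\in[0,1]$, define
\[
F^u(q)=q+\theta(u)\,q(1-q),\qquad\theta(u)=\frac{\tau-u}{u(1-u)} .
\]
In this range $u(1-u)\ge\frac34\alpha\tau$, so $|\theta(u)|\le4(u-\tau)/(3\alpha\tau)\le\frac13$. Thus $F^u$ has density $1+\theta(u)(1-2q)\in[\frac23,\frac43]$, and its $\tau$-quantile is $u$. The law $F^\tau$ is uniform. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
\begin{equation}\label{eq:KL}
\mathrm{KL}(F^u\,\|\,F^\tau)\le\frac{\theta(u)^2}3\le\frac{(u-\tau)^2}{(\alpha\tau)^2}.
\end{equation}

\subsection{Step 2: The Hard Instances}

Fix an integer $K\in[1,T]$, and let $\eps_K=(K/T)^{\beta/(2\beta+d)}$. For a constant $0<c_0\le\alpha\tau/4$ chosen below, put
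\[
h=1/\lceil\eps_K^{-1/\beta}\rceil,\qquad\Delta=c_0h^\beta,\qquad W=\lceil h^{-(2\beta+d)}\rceil .
\]
Then $c_02^{-\beta}\eps_K\le\Delta\le\eps_K$ and $T/K\le W\le2h^{-(2\beta+d)}$. Cut time into blocks of length $W$, the last possibly shorter. There are at most $K$ blocks. Cut $\X$ into cubes of side $h$ with lowest corners $x_j$.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. For a binary array $\xi=(\xi_{k,j})$ and a round $t$ in block $k$, let
\[
u_t^\xi(x)=\tau+\Delta\sum_j\xi_{k,j}\,\varphi\big((x-x_j)/h\big).
\]
In instance $\xi$ the rounds are independent, $X_t$ is uniform, and $r_t$ given $X_t=x$ has distribution function $F^{u_t^\xi(x)}$.

The bumps have disjoint supports. So for $1\le i\le\ell+1$, the derivatives of $u_t^\xi$ of order $i$ are bounded by $Cc_0h^{\beta-i}$, where $C$ depends only on $\varphi$, $\beta$ and $d$. The derivatives of order $\ell$ change between $x$ and $x'$ by at most
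\[
Cc_0h^{\beta-\ell}\min\{1,\|x-x'\|/h\}\le Cc_0\|x-x'\|^{\beta-\ell}.
\]
Also $\theta$ is Lipschitz on its range of arguments, with a constant depending only on $\alpha$. Hence every instance is regular once $c_0=c_0(\alpha,\beta,L,d)$ is small enough. Every instance has $K_T\le K$ and $\cS_T\le(K-1)\eps_K$.

\subsection{Step 3: Lower Bounding the Bayes Risk}

Let $\xi$ and $\xi'$ differ only in that $\xi_{k,j}=1$ and $\xi'_{k,j}=0$. The two instances differ in at most $W$ rounds, and only when $X_t$ falls in cell $j$. By \eqref{eq:KL}, the divergence between the laws of all the data is at most
\[
\frac{Wh^d\Delta^2}{(\alpha\tau)^2}\le\frac{2c_0^2}{(\alpha\tau)^2}\le\frac18 .
\]
By Pinsker's inequality, their total variation distance is at most $\frac14$.

Let $t$ lie in block $k$, and let $q_t(x)$ be the threshold that the algorithm would play if $X_t=x$. It is a function of the earlier data and the algorithm's random seed. For $x\in x_j+h[\frac14,\frac34]^d$ we have $u_t^\xi(x)-u_t^{\xi'}(x)=\Delta$. Integrating the triangle inequality against the minimum of the two laws gives
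\[
\E_\xi|q_t(x)-u_t^\xi(x)|+\E_{\xi'}|q_t(x)-u_t^{\xi'}(x)|\ge\tfrac34\Delta .
\]
These points $x$, over all $j$, have total volume $2^{-d}$, and $X_t$ is uniform and independent of the past. Average over $\xi$, integrate over $x$ and sum over $t$. Some instance then satisfies
\[
\E R(T)\ge\tfrac38\,2^{-d}\,T\Delta\ge\tfrac38\,2^{-d-\beta}c_0\,T\eps_K .
\]
The densities are at least $\frac23$, so $Q(T)\ge\frac23R(T)$ on the same instance. This proves the second claim of the theorem.

\subsection{Step 4: Matching the Path Length}

Given $S\in[0,T]$, define $K_0$ by \eqref{eq:K0} with $n=T$, and take $K=\max\{1,\lfloor K_0\rfloor\}$. If $K=1$, then $\cS_T=0$. Otherwise $\cS_T\le K_0\eps_{K_0}=S$. Since $K\ge\max\{1,K_0/2\}$, we have $\eps_K\ge\max\{\eps_1,\eps_{K_0}/2\}$, and so $T\eps_K\ge\Psi(T,S)/3$. Step~3 now gives the first claim. \hfill$\blacksquare$

\begin{remark}\label{rem:scalar-lower}
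The same proof applies to Model~II. Take $d=0$, a single cell, $\varphi\equiv1$, $W=\lceil T/K\rceil$ and $\Delta=c_0\sqrt{K/T}$ with $c_0=\alpha\tau/4$. Then $\eps_K=\sqrt{K/T}$ and $\|F^{\tau+\Delta}-F^\tau\|_\infty\le\eps_K$, so $V_T\le(K-1)\eps_K$. Steps~3 and~4 give the lower bound $\Omega(\sqrt T+T^{2/3}V^{1/3})$ over the instances with $V_T\le V$, for every $V\le T$. This matches Theorem~\ref{thm:scalar}.
\end{remark}

\end{document}
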